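# A fourth-root law for sampled-data control of a single qubit with a coherent controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Petersen and Rabitz showed that a closed qubit, with transverse Hamiltonian uncertainty bounded by $\epsilon$, keeps its failure probability below $p_0$ for a sampling period of about $2\sqrt{p_0}/\epsilon$. This paper asks how far the period can be extended by a noiseless $d$-level controller that interacts with the qubit unitarily, and at unlimited strength, between samples. For a controller prepared in a pure state and $p_0\le 1/4$, we construct a design whose period is of order $\min\{d\sqrt{p_0},\sqrt d\,p_0^{1/4}\}/\epsilon$. We prove that no such design exceeds this by more than a factor $O(1+\ln d/\ln(1/p_0))$. The order is therefore exact whenever $p_0\le d^{-\alpha}$ for a fixed $\alpha>0$. For controller states of prescribed rank we find three regimes and determine the optimal period in each, up to a factor $O(\ln 2d)$ at worst.

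## Nomenclature

- $\|A\|$, $|A|$: operator norm and Hilbert–Schmidt (or Euclidean) norm
- $\langle A,B\rangle$: the real inner product $\mathrm{Re}\,\mathrm{tr}(A^\dagger B)$
- $A\preceq B$: $B-A$ is positive semidefinite
- $I_{x,y,z}$: the operators $\sigma_{x,y,z}/2$
- $p_0$: allowed probability of failure
- $d$, $r$: dimension of the controller and bound on the rank of its initial state
- $N$: the joint dimension $2d$
- $C$, $c$: positive absolute constants, which may change from line to line

## I. Introduction

A quantum device must tolerate errors in its Hamiltonian whose size is known but whose time dependence is not. Sliding mode control [2], [3] deals with such errors by measuring the system before it can drift far from a chosen eigenstate. Measurements are expensive, so the main design quantity is the time allowed between them. For a closed qubit, the sampled-data design of Dong, Petersen and Rabitz [1] uses the period

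$$T_c=\frac{\arccos(1-2p_0)}{\epsilon}\approx\frac{2\sqrt{p_0}}{\epsilon}.\tag{1}$$

After a successful sample, their design leaves the qubit idle. This paper asks what can be gained by controlling it during that time.

Several earlier results suggest that the gain can be large. Random decoupling [4] suppresses errors of arbitrary time dependence, but it consumes fresh randomness. Random coding into an ancilla reduces the matrix elements of errors in Zeno protection [5]. A maximally mixed ancilla, driven through a unitary operator basis, is quadratically more efficient than a classical source of randomness [6]. The averaging step of our design uses this device.

Less is known in the opposite direction. The bound of [7] guarantees a fidelity under bounded uncertainty, but it does not exclude better designs. The bounds of [8] concern the cost of cancelling a time-averaged error. Entropy arguments limit the lifetime of memories under depolarizing noise [9]. They do not apply directly here, because each realization of the uncertainty acts unitarily.

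We measure the resources of a controller by its dimension $d$ and the rank $r$ of its initial state. For a pure state, the achievable gain over (1) is proportional to $d$ until $d\approx p_0^{-1/2}$. Beyond that point the period is of order $\sqrt d\,p_0^{1/4}/\epsilon$, so the square root in (1) becomes a fourth root. We prove a converse for all control Hamiltonians and all $p_0\le1/4$. It matches up to a constant when $p_0$ is polynomially small in $d$, and up to a logarithm otherwise. Throughout, the controller is noiseless, its amplitude is unrestricted, and there is no decoherence.

The converse uses two tools. One is a weighted form of the Wills functional of convex geometry [10]. The other is a Gaussian process that is refreshed along a moving direction, similar in spirit to the walk in [11].

Section II formulates the problem. Section III describes the design and states the results, which are proved in Section IV. Section V concludes.

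## II. Control problem formulation

The qubit is coupled to a controller with Hilbert space $\mathbb C^d$. Between samples, the joint state obeys $\dot\rho_t=-i[H(t),\rho_t]$, where

$$H(t)=\big([1+\omega(t)]I_z+\epsilon_x(t)I_x+\epsilon_y(t)I_y\big)\otimes I+H_u(t),\qquad \rho_0=|0\rangle\langle0|\otimes\rho_A .\tag{2}$$

As in [1], the uncertainties satisfy $|\omega(t)|\le\omega$ and $\epsilon_x^2(t)+\epsilon_y^2(t)\le\epsilon^2$, where $\omega\ge0$ and $\epsilon>0$. They are otherwise arbitrary measurable functions.

A *design* consists of a density matrix $\rho_A$ and a piecewise continuous Hamiltonian $H_u(t)$ on $\mathbb C^2\otimes\mathbb C^d$, both chosen offline. Put $P=|1\rangle\langle1|\otimes I$. A measurement of $\sigma_z$ at time $t$ fails with probability $\mathrm{tr}(P\rho_t)$.

**Definition 1.** The sliding mode domain is $\mathcal D=\{\rho:\mathrm{tr}(P\rho)\le p_0\}$. A design *guarantees the period* $T$ if $\rho_t\in\mathcal D$ for all $t\in[0,T]$ and all uncertainties.

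**Definition 2.** For $1\le r\le d$, $T^*=T^*(d,r,p_0)$ is the supremum of the periods guaranteed by designs with $\mathrm{rank}\,\rho_A\le r$.

**Remark 1.** As in [1], the requirement holds throughout the interval and concerns only the qubit. We study one interval that starts from $|0\rangle$. For repeated operation, the controller is prepared again at each sample, and a failure is followed by a recovery step, which we do not analyze. Finite classical randomness is included in the model: $b$ random bits form a controller with $d=r=2^b$.

## III. Main methods and results

The results are expressed through the function

$$\Theta(d,r,p_0)=\begin{cases}d\sqrt{p_0},& p_0\le r/d^2,\\ \sqrt d\,(p_0r)^{1/4},& r/d^2\le p_0\le 1/r,\\ \sqrt{d\,p_0r},& p_0\ge 1/r.\end{cases}\tag{3}$$

### A. Extending the sampling period

The design combines two operations.

- *Averaging* rapidly applies a unitary operator basis to the controller, conditioned on the qubit. A bounded uncertainty must then divide its strength among many orthogonal transitions.
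- *Storage* periodically moves the amplitude accumulated in $|1\rangle$ into unused levels of the controller, returning the qubit to $|0\rangle$.

**Theorem 3.** Let $0<p_0<1$ and write $\tilde T=\epsilon T/2$.

(i) Averaging alone guarantees every period with $\tilde T<\sqrt{d\,p_0r}$.

(ii) Let $r\le d/2$ and $n=r(\lfloor d/r\rfloor-1)$. Averaging with storage guarantees every period with $\tilde T\le\sqrt n/2$ and

$$\frac{\tilde T}{n}+\frac{2\tilde T^2}{n\sqrt r}<\sqrt{p_0}.\tag{4}$$

Consequently $T^*\ge\Theta/(3\epsilon)$.

The second term in (4) arises because the stored amplitude is itself exposed to the uncertainty. It is the source of the fourth root.

### B. Limits on every design

One might try to remove that term by adding further layers of storage. The next theorem limits this and every other refinement. Put

$$\Lambda=1+\frac{\ln d}{\ln\big(2+1/(p_0r)\big)}\le\log_2(2d).$$

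**Theorem 4.** For all $1\le r\le d$, $0<p_0\le1/4$ and $\omega\ge0$,

$$\epsilon T^*\le C\Lambda\sqrt d\,\max\{(p_0r)^{1/4},(p_0r)^{1/2}\},\tag{5}$$

$$\epsilon T^*\le C\big(1+p_0^{1/3}\ln d\big)\,d\sqrt{p_0}.\tag{6}$$

**Corollary 5.** For $p_0\le1/4$ we have $\Theta/3\le\epsilon T^*\le C\Lambda\Theta$. The factor $\Lambda$ can be omitted if $p_0\le r/d^2$. It is at most $1+1/\alpha$ if $p_0r\le d^{-\alpha}$ with $\alpha>0$. In particular, for a pure controller and $p_0\le\min\{1/4,d^{-\alpha}\}$,

$$\frac13\le\frac{\epsilon\,T^*(d,1,p_0)}{\min\{d\sqrt{p_0},\ \sqrt d\,p_0^{1/4}\}}\le C\Big(1+\frac1\alpha\Big).\tag{7}$$

**Remark 2.** Let $p_0\le 1/4$. The case $d=1$ shows that no open-loop control of the qubit alone improves (1) by more than an absolute factor. For $d\le p_0^{-1/2}$, a pure controller is within a constant factor of the best mixed one. For fixed $p_0$ and large $d$, a pure controller is worse by a factor of order at least $\sqrt d/\ln d$.

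### C. Illustrative example

**Example 1.** Take $\epsilon=0.2$, as in [1], and a pure controller of four or ten qubits. Table 1 lists the lower bounds on $T^*$ given by Theorem 3.

Table 1: Sampling periods for $r=1$.

| $p_0$ | $d$ | $T_c$ from (1) | averaging | averaging with storage |
|---|---|---|---|---|
| $10^{-2}$ | 16 | 1.00 | 4.0 | 6.5 |
| $10^{-2}$ | 1024 | 1.00 | 32 | 69 |
| $10^{-4}$ | 16 | 0.10 | 0.40 | 1.2 |
| $10^{-4}$ | 1024 | 0.10 | 3.2 | 20 |

## IV. Proof of the main results

In this section time is measured in units of $2/\epsilon$, so that $\tilde T=T$.

### A. Proof of Theorem 3

*Averaging.* Up to a multiple of the identity, the first term of (2) is

$$\tilde\omega(t)P+\big(\zeta(t)|1\rangle\langle0|+\text{h.c.}\big)\otimes I,$$

where $|\zeta|\le1$ and $\tilde\omega$ is bounded. Conjugation by a controlled unitary replaces $|1\rangle\langle0|\otimes I$ by $|1\rangle\langle0|\otimes V$ and leaves $P$ unchanged.

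On a block of $m$ controller levels, let $V$ spend equal times at the $m^2$ Weyl unitaries $V_j$ during each cycle of length $\Delta$. These satisfy $\mathrm{tr}(V_i^\dagger V_j)=m\delta_{ij}$. The Hamiltonian averaged over a cycle is

$$\bar H=\bar\omega P+|1\rangle\langle0|\otimes M+|0\rangle\langle1|\otimes M^\dagger,\qquad M=m^{-2}\sum_j\zeta_jV_j,\quad|\zeta_j|\le1 .$$

By orthogonality,

$$|M|\le m^{-1/2}.\tag{8}$$

With two blocks, we run through all pairs of Weyl unitaries. Then $M$ is block diagonal and (8) holds for each block.

Replacing the Hamiltonian by $\bar H$ causes an error $O(\Delta^2)$ per cycle, and hence $O(\Delta)$ on $[0,T]$, uniformly in the uncertainty. The finitely many instantaneous operations can then be replaced by short pulses with arbitrarily small error. The averaging pulses are chosen to commute with $P$. Since the bounds involving $p_0$ in the theorem are strict, it suffices to analyze $\bar H$.

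Let $\rho_A$ be maximally mixed on an $r$-dimensional subspace $\mathcal A$. Write $\rho_t=\Psi\Psi^\dagger$, where $\Psi$ is $N\times r$ and $\|\Psi\|=r^{-1/2}$. The failure probability is $|P\Psi|^2$.

(i) Use a single block. Then $\frac{d}{dt}|P\Psi|\le|M|\,\|\Psi\|\le(dr)^{-1/2}$, which proves the claim.

(ii) Use the block $\mathcal A$ and an orthogonal block $\mathcal B=\mathcal B_1\oplus\dots\oplus\mathcal B_l$, where $l=n/r$ and each $\mathcal B_j$ has dimension $r$. At time $jT/l$, exchange $|1\rangle\otimes\mathcal A$ with $|0\rangle\otimes\mathcal B_j$ by a pulse supported on these two subspaces.

Let $A_0,A_1,B_0,B_1$ be the components of $\Psi$, with the subscript giving the qubit state. Between exchanges, $|B_0|^2+|B_1|^2$ is constant, and (8) gives

$$\tfrac{d}{dt}|A_1|\le\frac1r,\qquad \tfrac{d}{dt}|B_1|\le\frac{|B_0|}{\sqrt n},\qquad|\dot B_0|\le\frac{|B_1|}{\sqrt n}.$$

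Put $\theta=T/\sqrt n\le1/2$ and $Z=\sup_t(|B_0|^2+|B_1|^2)^{1/2}$. Exchanges do not affect $B_1$, so $|B_1|\le\theta Z$.

Let $e_j$ be the norm of the component in $|0\rangle\otimes\mathcal B_j$ just before the $j$th exchange, and let $e_0=0$. These components are integrals of mutually orthogonal parts of $\dot B_0$. Minkowski's inequality therefore gives $(\sum_je_j^2)^{1/2}\le\theta^2Z$.

During the $j$th interval, $|A_1|\le e_{j-1}+T/n$. The following exchange increases $|B_0|^2+|B_1|^2$ by at most the square of this number. Hence

$$Z\le\theta^2Z+\sqrt l\,T/n=\theta^2Z+\theta/\sqrt r .$$

At all times, including during an exchange pulse, $|A_1|\le T/n+(\sum_je_j^2)^{1/2}$. Thus

$$|P\Psi|\le\frac Tn+(\theta^2+\theta)Z\le\frac Tn+\frac{\theta^2}{(1-\theta)\sqrt r}\le\frac Tn+\frac{2T^2}{n\sqrt r}.$$

This proves (ii).

If $r>d/2$ or $p_0r\ge1$, the last claim of the theorem follows from (i). Otherwise $n\ge d/3$, and (ii) applies to every $T<\frac12\min\{n\sqrt{p_0},\sqrt n(p_0r)^{1/4}\}$. This bound is at least $\Theta/6$, which is $\Theta/(3\epsilon)$ in the original units. ∎

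### B. Proof of Theorem 4

We first prove three lemmas. Lemmas 6 and 7 show that a wide set of states cannot be protected for long. Lemma 8 shows that the set of reachable states must become wide. Proposition 9 combines them for a pure controller.

Fix a design, and pass to the interaction picture of its evolution without uncertainty. Let $P_t$ be the transform of $P$. Let $J_t$ be the transform of $-i\sigma_x\otimes I$ or of $-i\sigma_y\otimes I$. Both $P_t$ and $J_t$ are continuous, and

$$J_t^\dagger=-J_t,\qquad J_t^2=-I,\qquad J_t=P_tJ_t+J_tP_t .\tag{9}$$

Every measurable $u$ with $|u|\le1$ defines an admissible uncertainty, with propagator $\partial_tU(t,s)=u(t)J_tU(t,s)$.

Call $y\in\mathbb C^{N\times m}$ *safe* on $[t_0,t_0+W]$ if $|P_tU(t,t_0)y|\le1$ for all $t$ in this interval, all $u$, and both choices of $J$.

We use Gaussian concentration [13] in the following form. If $g$ is a standard complex Gaussian vector, with $\mathbb E gg^\dagger=I$, and $F$ is 1-Lipschitz, then for $a,x\ge0$,

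$$\ln\mathbb E e^{aF(g)}\le a\,\mathbb EF+a^2/4,\qquad \Pr\{F>\mathbb EF+x\}\le e^{-x^2}.\tag{10}$$

**Lemma 6.** Let $y$ be safe on $[t_0,t_0+W]$, with $|y|\le R$ and $R\ge1$. Fix $t$ in this interval. Let $L=P_tLP_t$ and the $m\times m$ matrix $\Omega$ be positive semidefinite with traces at most 1. Let $v_s\in\mathbb C^{N\times m}$ be measurable with $|v_s|\le3$, and put $b_s=L^{1/2}v_s\Omega^{1/2}$. Then

$$\int_{t_0}^t|\langle b_s,J_sy\rangle|\,ds\le C+CR^{1/3}\Big(W\int_{t_0}^t|b_s|^2ds\Big)^{1/2}.$$

*Proof.* Take $t_0=0$. By changing the sign of $v_s$ where necessary, assume $\langle b_s,J_sy\rangle\ge0$. Put $\eta=R^{-2/3}$ and $\lambda=W/\eta$.

*Step 1: a random uncertainty.* Regard $\mathbb C^{N\times m}$ as a real Euclidean space. Let $g_0$ be a standard real Gaussian vector in it, and let $\beta$ be an independent scalar Brownian motion. Define

$$dg_s=-\lambda v_s\langle v_s,g_s\rangle\,ds+\sqrt{2\lambda}\,v_s\,d\beta_s,\qquad h_s=\langle v_s,g_s\rangle,\qquad u(s)=\sin h_s .$$

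Every realization of $u$ is admissible. The covariance of $g_s$ remains the identity. Let $\Xi(s,s')$ be the transition matrix of $\dot x=-\lambda v_s\langle v_s,x\rangle$. For $s'\le s$,

$$\gamma(s,s'):=\mathbb E h_sh_{s'}=\langle v_s,\Xi(s,s')v_{s'}\rangle .$$

The Volterra operator $f\mapsto o$, where $o(s)=\int_0^s\gamma(s,s')f(s')ds'$, has norm at most $1/\lambda$ on $L^2$. Indeed, $o=\langle v,x\rangle$ with $\dot x=v(f-\lambda o)$ and $x(0)=0$, so

$$0\le\tfrac12|x(t)|^2=\int(of-\lambda o^2).$$

The same norm bound holds for vector-valued $f$. The full covariance operator of $h$ therefore has norm at most $2/\lambda$.

Put $G=g_0+\sqrt{\lambda/2}\int_0^tv_s\,d\beta_s$ and $Y=L^{1/2}G\,\Omega^{1/2}$. Then

$$\mathbb E g_sG^T=\Xi(s,0)+\lambda\int_0^s\Xi(s,s')v_{s'}v_{s'}^Tds'=I .$$

Consequently

$$\mathbb E[h_sY]=b_s,\qquad\mathbb E|Y|^2\le2+\frac\lambda2\int|b_s|^2ds,\qquad Y=P_tY.\tag{11}$$

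*Step 2: the propagator stays close to the identity.* Let $\nabla_s$ denote the functional derivative with respect to $h_s$. For $s_1<s<s_2$,

$$\nabla_sU(s_2,s_1)=\cos(h_s)\,U(s_2,s)J_sU(s,s_1).$$

We use Gaussian integration by parts, the Gaussian covariance identity and the Poincaré inequality [12]. For a smooth functional $X$ of $h$ with bounded derivative, they read

$$\mathbb E\langle Y,X\rangle=\int\langle b_s,\mathbb E\nabla_sX\rangle\,ds,\tag{12}$$

$$\mathbb E[X\sin h_s]=\int_0^1\mathbb E\Big[\cos(h^\vartheta_s)\int\gamma(s,s')\nabla_{s'}X\,ds'\Big]d\vartheta,\tag{13}$$

$$\mathbb E|X-\mathbb EX|^2\le\frac2\lambda\int\mathbb E|\nabla_sX|^2ds .\tag{14}$$

Here $h^\vartheta=\vartheta h+\sqrt{1-\vartheta^2}\,\tilde h$, and $\tilde h$ is an independent copy of $h$.

Write $U=U(s_2,s_1)$ and $U_s=U(s,s_1)$. The integral equation for $U$ and (13) give

$$\mathbb EU-I=\int_0^1\mathbb E\iint_{s_1<s'<s<s_2}\gamma(s,s')\,\big[\cos(h_s^\vartheta)J_sU_s\big]\big[\cos(h_{s'})U_{s'}^\dagger J_{s'}U_{s'}\big]\,ds'\,ds\,d\vartheta .$$

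Each bracket is a contraction that depends on only one of $s,s'$. Taking matrix elements and using the Volterra bound gives $\|\mathbb EU-I\|\le W/\lambda=\eta$. By unitarity, for every fixed unit vector $\psi$,

$$\mathbb E|(U-I)\psi|^2=\mathbb E|(U^\dagger-I)\psi|^2\le2\eta .\tag{15}$$

Now let $X=U-I-\int_{s_1}^{s_2}u(s)J_s\,ds$. By (15), $\mathbb E|\nabla_sX\psi|^2\le8\eta$. Hence (14) gives $\mathbb E|X\psi|^2\le17\eta^2$. Since $\mathbb E[\cos h_s\sin h_{s'}]=0$ by symmetry, we obtain $\|\mathbb E[\cos(h_s)(U-I)]\|\le5\eta$ for every $s$.

Apply this bound and (15) to $U_1=U(t,s)$ and $U_2=U(s,0)$ in the identity

$$U_1J_sU_2-J_s=(U_1-I)J_s+J_s(U_2-I)+(U_1-I)J_s(U_2-I).$$

As $\mathbb E\cos h_s=e^{-|v_s|^2/2}$, the result is

$$\big\|\mathbb E\nabla_sU(t,0)-e^{-|v_s|^2/2}J_s\big\|\le12\eta .$$

*Step 3: use of safety.* By (11), (12) and the safety of $y$,

$$e^{-9/2}\int\langle b_s,J_sy\rangle\,ds-12\eta R\int|b_s|\,ds\le\mathbb E\langle Y,U(t,0)y\rangle\le\Big(2+\frac\lambda2\int|b_s|^2ds\Big)^{1/2}.$$

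Here $\eta R=R^{1/3}$ and $\lambda=WR^{2/3}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 7.** Fix an interval of length $W$, and let $\rho$ be a density matrix on $\mathbb C^N$.

(a) If $q\le1/2$ and $\sqrt{\rho/q}$ is safe, then

$$q^{-1/2}\le C\big(N/W+q^{-1/6}\sqrt{N\|\rho\|}\big).$$

(b) Let $y,z$ be jointly distributed random vectors in $\mathbb C^N$, and let $R,\kappa\ge1$ and $\tau>0$. Suppose that $y$ is safe and $|y|\le R$ almost surely, and that

$$\mathbb E yz^\dagger=\tau\rho,\qquad\mathbb E zz^\dagger\preceq I,\qquad\|\rho\|\,\mathbb E zz^\dagger\preceq\kappa\rho .$$

Let $\delta$ be the supremum of $\mathbb E[\,|Az|\,\mathbf 1\{|Az|>3\}]$ over all matrices $A$ with $|A|\le1$ and $\|A\|^2\le\|\rho\|$. Then

$$\tau\le C\big(N/W+R^{1/3}\sqrt{\kappa N}+NR\delta\big).$$

*Proof.* We may assume that $\mathrm{tr}(P_t\rho)\le1/2$ on the interval. In (a) this follows by taking $u=0$. In (b), taking $u=0$ gives $\tau\,\mathrm{tr}(P_t\rho)\le\mathbb E|z|\le\sqrt N$, and there is nothing to prove if $\tau<2\sqrt N$.

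Put $L_t=P_tJ_t\rho J_t^\dagger P_t$. This matrix is the same for both choices of $J$. It satisfies $1/2\le\mathrm{tr}L_t\le1$ and $\|L_t\|\le\|\rho\|$. Therefore

$$2\iint_{s<t}\mathrm{tr}(L_tL_s)\,ds\,dt=\mathrm{tr}\Big[\Big(\int L_s\,ds\Big)^2\Big]\ge\frac{W^2}{4N}.$$

The mean of $J_s\rho J_s^\dagger$ over the two choices of $J$ dominates $L_s$. Hence, for some $t$ and one choice of $J$, the matrix $L=L_t$ satisfies

$$O:=\int_{t_0}^t\mathrm{tr}(LJ_s\rho J_s^\dagger)\,ds\ge\frac W{8N}.\tag{16}$$

(a) Apply Lemma 6 with $y=\sqrt{\rho/q}$, $\Omega=\rho$ and $v_s=L^{1/2}J_s$. Then $b_s=LJ_s\sqrt\rho$ and $\int|b_s|^2\le\|\rho\|O$. This gives

$$q^{-1/2}O\le C+Cq^{-1/6}\sqrt{W\|\rho\|O}.$$

(b) Apply Lemma 6 to each realization, with $\Omega=1$ and $v_s=L^{1/2}J_sz$, replacing $v_s$ by zero when its norm exceeds 3. The hypotheses give

$$\mathbb E\int\langle b_s,J_sy\rangle\,ds\ge\tau O-WR\delta,\qquad\mathbb E\int|b_s|^2ds\le\kappa O .$$

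By Jensen's inequality, $\tau O\le WR\delta+C+CR^{1/3}\sqrt{W\kappa O}$.

In both cases, divide by $O$ and use (16). ∎

Now let the initial state be a unit vector $\psi_0$. Fix one choice of $J$, and let $\mathcal R_t$ be the closure of the set of all vectors $U(t,0)\psi_0$. These sets increase with $t$, because $u=0$ is admissible.

**Lemma 8.** Suppose that $|P_t\psi|^2\le q\le1/4$ for all $\psi\in\mathcal R_t$ and $t\le t_1$. Put $w=\mathbb E\max_{\psi\in\mathcal R_{t_1}}\langle g,\psi\rangle$, where $g$ is a standard complex Gaussian vector.

(a) Let $q\le2^{-22}$. Suppose that $\nu\ge1$ has the following property: for every random $\psi\in\mathcal R_{t_1}$, the eigenvalues of $\mathbb E\psi\psi^\dagger$ that do not exceed $1/\nu$ have sum at most $1/2$. Then

$$t_1\le C\Big(1+\frac{\ln\nu}{\ln(1/q)}\Big)(w+\sqrt\nu).$$

(b) In all cases, $t_1\le C\sqrt N\ln N$.

*Proof.* Let $C_1$ be a large absolute constant. We choose a scale $S$ and a continuous nondecreasing function $\varphi:[0,\infty)\to[0,1]$.

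- In case (a), let $S=C_1\nu$. Let $\varphi=0$ on $[0,96]$, $\varphi(192)=1/2$ and $\varphi=1$ on $[4S,\infty)$, with $\varphi$ affine in $\ln x$ on the two remaining intervals. Put $\Lambda_0=1+\ln S/\ln(1/q)$.
- In case (b), let $S=C_1N$ and $\varphi(x)=10^{-2}\min\{1,\ln(1+x)/\ln(5S)\}$. Put $\Lambda_0=\ln S$.

*Step 1: a potential.* Let $f(x)=-\int_0^x\varphi$, which is concave. Let $D_t(y)$ be the squared distance from $y\in\mathbb C^N$ to $\sqrt S\,\mathcal R_t$, so that

$$D_t(y)=|y|^2+S-2\sqrt S\max_{\psi\in\mathcal R_t}\langle y,\psi\rangle .$$

For a probability density $\mu$ with finite second moments, let $\mathrm{Ent}(\mu)$ be its differential entropy and $\Sigma_\mu=\mathbb E_\mu yy^\dagger$. Define

$$\Phi(t)=\sup_\mu\big\{\mathrm{Ent}(\mu)-N\ln\pi-\mathbb E_\mu D_t+\mathrm{tr}f(\Sigma_\mu)\big\}.$$

The function $\Phi$ is nondecreasing. The law of $\sqrt S\psi_0+g$ shows that $\Phi(0)\ge-3S$. Since $f\le0$, the Gibbs variational principle and (10) give

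$$\Phi(t_1)\le\ln\int\pi^{-N}e^{-D_{t_1}}\,dy\le2\sqrt S\,w .$$

We will show that the lower right derivative of $\Phi$ is at least $c\sqrt S/\Lambda_0$ at every $t<t_1$. Then $t_1\le C\Lambda_0(w+\sqrt S)$. This gives (a), and it gives (b) because $w\le\sqrt N$.

*Step 2: the maximizer.* Fix $t$ and omit it from the notation. For $-I\preceq K\preceq0$, put $k(y)=\langle y,Ky\rangle$ and let $\mu_K\propto e^{k-D}$. By Brouwer's theorem, there is a $K$ with $K=-\varphi(\Sigma_{\mu_K})$. Concavity of $\mathrm{tr}f$ and the Gibbs principle show that $\mu=\mu_K$ attains the supremum.

All expectations below refer to $\mu$. Write $\Sigma=\Sigma_\mu$. Let $\Psi(y)$ be a nearest point of $\sqrt S\,\mathcal R_t$, and put

$$\Gamma=\mathbb E\Psi\Psi^\dagger,\qquad\xi=(I-K)y-\Psi .$$

The formula for $D$ gives $\mu(y-a)\ge\mu(y)\exp(2\langle a,\xi\rangle-2|a|^2)$ for every $a\in\mathbb C^N$. Integrating over $y$, we obtain $\mathbb Ee^{2\langle a,\xi\rangle}\le e^{2|a|^2}$. It follows that

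$$\mathbb E\xi\xi^\dagger\preceq2I,\qquad\mathbb E e^{|Q\xi|^2/4}\le2^{\mathrm{rank}\,Q}\tag{17}$$

for every orthogonal projector $Q$. The first bound comes from expanding at $a=0$. The second comes from averaging over $a=Qg/2$.

Since $K$ commutes with $\Sigma$ and $I\preceq I-K\preceq2I$, (17) gives

$$\Sigma\preceq2\Gamma+4I,\qquad\Gamma\preceq8\Sigma+4I .\tag{18}$$

Let $x_j$ and $\gamma_j$ be the eigenvalues of $\Sigma$ and $\Gamma$ in decreasing order. As $\mathrm{tr}\,\Gamma=S$, we have $x_j\le4S$. We also have $\mathrm{rank}\,K\le S$. In case (a), this holds because $x_j>96$ forces $\gamma_j>46$.

*Step 3: the growth rate.* Let a prime denote the derivative along the vector field $Jy$. Applying $u=\pm1$ for a short time $\Delta$ gives

$$D_{t+\Delta}(y)\le D_t(y)-\Delta|D_t'(y)|+o(\Delta)|y|$$

for almost every $y$, with $o(\Delta)$ independent of $y$. So the lower right derivative of $\Phi$ is at least $\mathbb E|D'|$.

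The field $Jy$ is divergence free. For a smooth $\phi$ with $|\phi|\le1$ and a derivative of polynomial growth, integration by parts gives

$$\mathbb E|D'|\ge\mathbb E[\phi D']=\mathbb E[\phi'+\phi k'] .$$

By (9), $k''=2k(Jy)-2k(y)$ and $k'''=-4k'$. Choose

$$\phi=\chi\tanh(k'/\ell),\qquad\chi=(1+e^{-k''/8})^{-1},\qquad\ell^2=20S .$$

Then $\chi'=-\frac12\chi(1-\chi)k'$. Using $x\tanh x\ge\tanh^2x$, we get

$$\phi'+\phi k'\ge\chi\Big[\frac{k''}\ell\,\mathrm{sech}^2\frac{k'}\ell+\frac\ell2\tanh^2\frac{k'}\ell\Big]\ge\frac{\min\{k'',\ell^2\}-12}{4\ell}.$$

The last step uses $\chi\ge1/2$ when $k''\ge0$, and $\chi k''\ge-3$ when $k''<0$.

Let $Q$ project onto the range of $K$. Then $k''\le2|Qy|^2\le4S+4|Q\xi|^2$. By (17), $\mathbb E(k''-\ell^2)_+\le16$. Hence

$$\mathbb E|D'|\ge\frac{\mathbb Ek''-28}{4\ell}.\tag{19}$$

It remains to prove that $\mathbb Ek''\ge cS/\Lambda_0$, with $c$ independent of $C_1$. For large $C_1$ this lower bound exceeds 56, and (19) then gives the required rate.

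*Step 4: case (a).* In an eigenbasis of $\Sigma$,

$$\mathbb Ek''=\sum_{i,j}|J_{ij}|^2\big(\varphi(x_j)-\varphi(x_i)\big)(x_j-x_i),\tag{20}$$

and every term is nonnegative.

The eigenvalues $\gamma_j>C_1$ have sum at least $S/2$. By (18), they satisfy $x_j\ge\gamma_j/16\ge192$. Thus

$$X:=\sum_{j:\,x_j\ge192}x_j\ge S/32 .$$

The first inequality in (18) gives $\sqrt\Sigma=\sqrt{2\Gamma}A_1+2A_2$ for some contractions $A_1,A_2$. Since $\mathrm{tr}(P\Gamma)\le qS$, the matrix $F=JP\sqrt\Sigma$ is the sum of a matrix of squared Hilbert–Schmidt norm at most $2qS$ and a matrix of operator norm at most 2. By (9),

$$\sqrt{x_j}\,J_{ij}=F_{ij}-\sqrt{x_j/x_i}\;\overline{F_{ji}} .$$

Sum the squared moduli over the pairs with $x_j\ge192$ and $x_i>\max\{96,\sqrt q\,x_j\}$. The first part of $F$ contributes at most $8qS+8\sqrt qS$, and the second contributes at most $X/12+X/6$. For these pairs, therefore,

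$$\sum x_j|J_{ij}|^2\le16\sqrt q\,S+X/4\le X/2 .$$

Since $J$ is unitary, the remaining pairs with $x_j\ge192$ contribute at least $X/2$ to $\sum x_j|J_{ij}|^2$. Each of them satisfies

$$x_j-x_i\ge\frac{x_j}2,\qquad\varphi(x_j)-\varphi(x_i)\ge\min\Big\{\frac12,\frac{\ln(1/q)}{4\ln S}\Big\}.$$

By (20), $\mathbb Ek''\ge cS/\Lambda_0$.

*Step 5: case (b).* We have $y-\Psi=(I-K)^{-1}(K\Psi+\xi)$. For $C_1\ge2\cdot10^4$, this gives $(\mathbb E|y-\Psi|^2)^{1/2}\le0.02\sqrt S$. Since $q\le1/4$, it follows that $\mathrm{tr}[(I-2P)\Sigma]\ge0.4S$.

Put $\tilde\Sigma=\Sigma+I$, whose trace is at most $2S$. Conjugation by $J$ reverses the sign of $I-2P$. So $\tilde\Sigma-J\tilde\Sigma J^\dagger$ has trace norm at least $0.8S$. The quantum Pinsker inequality now gives

$$\mathbb Ek''=\frac{0.02}{\ln(5S)}\,\mathrm{tr}\big[(\tilde\Sigma-J\tilde\Sigma J^\dagger)\ln\tilde\Sigma\big]\ge\frac{0.02}{\ln(5S)}\cdot\frac{(0.8S)^2}{4S}\ge\frac{cS}{\Lambda_0}.\qquad∎$$

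**Proposition 9.** Suppose that a design with a pure initial state keeps the failure probability at most $q\le1/4$ on $[0,T]$ for all uncertainties. Then

$$T\le C\Lambda_1W,\qquad\text{where}\quad W=\sqrt N\,q^{1/4},\quad\Lambda_1=1+\frac{\ln N}{\ln(1/q)} .$$

*Proof.* Let $q_*\le2^{-22}$ be a small absolute constant. For $q>q_*$, the claim is Lemma 8(b). Assume $q\le q_*$.

If $W<1$, then $q^{-1/6}\sqrt N\le q^{-5/12}$. For small $q_*$, Lemma 7(a) on $[0,T]$ then gives $T\le CN\sqrt q=CW^2\le CW$.

We may thus assume $1\le W<T$. Put $t_1=T-W$ and $R=q^{-1/2}$, so that

$$N/W=\sqrt{NR}=RW .$$

For every $\psi\in\mathcal R_{t_1}$, the vector $R\psi$ is safe on $[t_1,T]$. We apply Lemma 7(b) twice on this interval.

*Step 1: bounding $\nu$.* Let $\psi\in\mathcal R_{t_1}$ be random and let $\Gamma=\mathbb E\psi\psi^\dagger$. Let $Q$ be the spectral projector of $\Gamma$ for $[0,1/\nu]$, and suppose that $a=\mathrm{tr}(Q\Gamma)>1/2$.

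Take $y=R\psi$ and $z=\sqrt\nu\,Q\psi$. Then $\rho=Q\Gamma/a$, $\tau=R\sqrt\nu\,a$ and $\kappa=1$. Also $\delta=0$, because $\|\rho\|\,|z|^2\le2$. Lemma 7(b) gives $\sqrt\nu\le CW$.

Hence the hypothesis of Lemma 8(a) holds when $\nu$ is a sufficiently large constant multiple of $W^2$, and

$$t_1\le C\Lambda_1(w+W).\tag{21}$$

*Step 2: bounding $w$.* We show that $w\le CW$, and may assume $w\ge W$.

Let $\psi(g)$ maximize $\langle g,\psi\rangle$ over $\mathcal R_{t_1}$, and put $M=\mathbb E[\psi(g)g^\dagger]$. The map $\psi(g)$ is the gradient of a convex function. By Gaussian integration by parts, $M$ is a positive multiple of the mean complex Hessian of that function. So $M\succeq0$ and $\mathrm{tr}M=w$.

For any trajectory $\psi_t$, (9) gives

$$\tfrac d{dt}|\psi_t-\psi_0|^2\le2|\langle\psi_0,J_t\psi_t\rangle|\le2\big(|P_t\psi_0|+|P_t\psi_t|\big)\le4\sqrt q .$$

Bessel's inequality, applied to $\psi(g)$ and to $\psi(g)-\psi_0$, gives

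$$\mathrm{tr}M^2\le\zeta:=\min\{1,4t_1/R\}.$$

The eigenvalues of $M$ below $w/(4N)$ have sum at most $w/4$, and so do those above $4\zeta/w$. The ratio of the upper threshold to the lower one is at most $16N/W^2=16R$. Split the range between them into three intervals, each with endpoint ratio at most $\kappa=(16R)^{1/3}$. One of these has a spectral projector $Q$ with $a=\mathrm{tr}(QM)\ge w/6$.

Take $y=R\psi(g)$ and $z=Qg$. The hypotheses of Lemma 7(b) hold with $\rho=QM/a$, $\tau=Ra$ and this $\kappa$. By (21),

$$\|\rho\|\le\frac{24\zeta}{w^2}\le\frac{C\Lambda_1}{RW}\le\frac{C\ln N}{\sqrt N}.$$

The Cauchy–Schwarz inequality and (10) give $\delta\le e^{-2/\|\rho\|}\le C/N$. Therefore

$$Rw/6\le C\big(RW+\sqrt{NR}+R\big)\le CRW .$$

Substituting $w\le CW$ into (21) proves the proposition. ∎

*Proof of Theorem 4.* Suppose that a design guarantees the period $T$. The failure probability is a positive linear functional of $\rho_A$. Hence, if $0\preceq\rho'\preceq\rho_A$, the normalized state $\rho'/\mathrm{tr}\rho'$ has failure probability at most $p_0/\mathrm{tr}\rho'$.

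To prove (5), put $m=\lceil4p_0r\rceil\le r$. Let $\rho'$ be the part of $\rho_A$ belonging to its $m$ largest eigenvalues, so that $\mathrm{tr}\rho'\ge m/r$. Purify the normalized state with an idle $m$-level system. This gives a pure design of joint dimension $Nm$, with failure probability at most $q=p_0r/m\le1/4$. Apply Proposition 9.

- If $4p_0r\le1$, then $m=1$ and $T\le C\Lambda\sqrt d\,(p_0r)^{1/4}$.
- Otherwise $m\le8p_0r$ and $\Lambda\ge c\ln(2d)$, so $T\le C\Lambda\sqrt{d\,p_0r}$.

This proves (5).

For $p_0>1/8$, (6) follows from (5). Let $p_0\le1/8$, and split the spectrum of $\rho_A$ at $\lambda_0=c_0p_0^{-2/3}/N$, where $c_0$ is a small absolute constant. One of the two parts has trace at least $1/2$. After normalization, it has failure probability at most $2p_0$.

If this is the part with eigenvalues at most $\lambda_0$, apply Lemma 7(a) with $q=2p_0$ and $\|\rho\|\le2\lambda_0$. For small $c_0$ the second term can be absorbed, and $T\le CN\sqrt{p_0}$.

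Otherwise the part has rank at most $1/\lambda_0=Np_0^{2/3}/c_0$. Also $\lambda_0<1$, so $p_0\ge cN^{-3/2}$. Applying (5) to this part gives

$$T\le CN\sqrt{p_0}\,\ln N\,\big(N^{-1/4}p_0^{-1/12}+p_0^{1/3}\big)\le CN\sqrt{p_0}\,\ln N\,\big(N^{-1/8}+p_0^{1/3}\big).$$

This proves (6). ∎

### C. Proof of Corollary 5

The lower bound is Theorem 3. If $p_0\ge r/d^2$, the upper bound is (5). If $p_0\le r/d^2$, then $p_0\le1/d$, so $p_0^{1/3}\ln d\le C$, and (6) gives $\epsilon T^*\le C\Theta$. Finally, $p_0r\le d^{-\alpha}$ implies $\ln(2+1/(p_0r))\ge\alpha\ln d$. Taking $r=1$ gives (7). ∎

## V. Conclusions

The closed-system sampling period of [1] can be extended without limit by a noiseless coherent controller. For $p_0\le1/4$, the function (3) describes the optimal extension up to the factor $C\Lambda$. For a pure controller with $p_0$ polynomially small in $d$, the order is exact, and one layer of storage combined with averaging attains it.

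The factor $\Lambda$ has not been removed in general. In particular, for fixed $p_0$ the optimal period of a pure controller is located only between the orders $\sqrt d$ and $\sqrt d\ln d$. The constant in the converse has not been optimized. The design also needs fast and accurate pulses. The converse remains valid under amplitude constraints, but the optimal period under such constraints is not determined here.
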